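# Weak Graph Learning from Error-Free Tests: Largest Chain Graphs and a Lower Bound for Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kook and Mogensen (2026a) use integer programming to find a graph that agrees best with all conditional independence tests of order at most $k$, in five classes of graphs. We ask whether this search can be avoided when every test is correct, so that the only task is to output a member of the true $k$-weak equivalence class. For the two classes that allow directed cycles, with $d$- or $m$-separation, the task is NP-hard for every fixed $k$ above an absolute constant. Under the Exponential Time Hypothesis it requires time $2^{\Omega(kd/\log^2 d)}$ on $d$ nodes, both for such $k$ and for $k$ growing regularly with $d$. For directed graphs we give an algorithm with running time $2^{O(kd+d\log d)}$, which matches this exponent up to logarithmic factors. The difficulty does not lie in identifying the class: we give a graphical representation of the weak equivalence classes of directed graphs and of LWF chain graphs, computable in polynomial time. We also show that every weak equivalence class of chain graphs has a largest element, given by an explicit formula. Together with earlier work, this shows that, unless P = NP, exactly the three acyclic classes can be learned from error-free tests in time polynomial in the number of tests.

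## 1 Introduction

A graphical model describes the conditional independences of a random vector by separations in a graph, and constraint-based learning tries to recover the graph from tests of these independences. Algorithms such as PC and FCI are designed for an oracle that answers every test correctly. Exact methods accept that tests may contradict one another and search for a graph that contradicts as few as possible.

The exact method GLIP (Kook and Mogensen, 2026a) covers directed acyclic graphs (DAGs), acyclic directed mixed graphs (ADMGs), chain graphs (CGs), directed graphs (DGs) and directed mixed graphs (DMGs). It can be restricted to conditioning sets of size at most $k$, in which case its target is a *$k$-weak equivalence class*. It first finds one optimal graph by integer programming and then, where the theory exists, converts that graph into a representation of its class. Its authors recommend a cheap oracle algorithm as a warmstart. They also point out that representations of weak classes are not available beyond DAGs.

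One could hope to complete this scheme so that, in every class and for every $k$, a cheap algorithm is already optimal when the tests are correct. The solver would then be needed only to repair errors. In this paper we determine in which classes this is possible.

### 1.1 Graph learning from error-free tests

For a graph $G$ on $[d]=\{1,\dots,d\}$, let $T_k(G)$ be the *table* recording, for all distinct $i,j$ and all $C\subseteq[d]\setminus\{i,j\}$ with $|C|\le k$, whether $i$ and $j$ are separated given $C$. For a class $\mathbb G$, the oracle learning problem is:

$$\text{given } T_k(G) \text{ for an unknown } G\in\mathbb G,\ \text{ find } G'\in\mathbb G \text{ with } T_k(G')=T_k(G). \tag{OL}$$

This is the case of the GLIP objective, with positive weights, in which the optimal value is zero. A lower bound for (OL) therefore applies to every exact method, and to every method that approximates the optimal value within a multiplicative factor.

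**Example 1 (Cycles and cliques).** The directed cycle $1\to2\to3\to4\to1$ has the same separations as the undirected four-cycle. In contrast, no DMG has the same separations as the undirected complete bipartite graph $K_{2,3}$. A DMG on five nodes can supply only five cliques, whereas $K_{2,3}$ has six edges and no triangle (Lemma 3). Our lower bound forces each of many nodes to choose its clique among exponentially many candidates.

### 1.2 Related work

For DAGs, Wienöbst and Liśkiewicz (2020) solve (OL) in time polynomial in the size of the table, and Kocaoglu (2023) characterizes weak equivalence. Spirtes (2001) studies bounded conditioning sets with latent variables, and Mogensen (2025) treats weak equivalence under $\mu$-separation. For chain graphs, Frydenberg (1990) shows that each Markov equivalence class has a largest element. For DGs, Markov equivalence is characterized by Richardson (1997) and by Claassen and Mooij (2023). These results for chain graphs and DGs concern $k=d-2$.

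The CCD algorithm (Richardson, 1996) uses an oracle to identify the Markov equivalence class of a DG, but it does not return a member. The work closest to our lower bound is that of Semnani and Robeva (2025), who construct a member by two algorithms, one provably correct and one fast in practice. Hyttinen et al. (2013) use a SAT solver, and Kook and Mogensen (2026b) strengthen the GLIP formulation by cutting planes. We know of no earlier lower bound for constructing a member.

Earlier hardness results concern other problems. Verma and Pearl (1993) show that recognizing moral graphs of DAGs is NP-complete, which corresponds to using only tests of order $d-2$. Chickering et al. (2004) allow distributions that are faithful to no DAG. Textor et al. (2015) use edge clique covers to show that minimizing the number of latent variables is hard.

We borrow three ideas for the reduction. Clique covers were related to common children in digraphs in the study of competition graphs (Opsut, 1982). Gadgets that make some edges of a covering problem optional go back to Orlin (1977). Routing a formula through a permutation network is standard for probabilistically checkable proofs (Polishchuk and Spielman, 1994). The new point is to store about $k$ bits of an assignment per node, so that the lower bound can far exceed the size of the table.

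### 1.3 Contributions

The main result is the lower bound in Theorem 4, and Theorem 3 gives a nearly matching algorithm for DGs. Under the Exponential Time Hypothesis (ETH), they show that for $k=\lfloor d^\gamma\rfloor$, $0<\gamma<1$, the best running time for DGs is $2^{d^{1+\gamma+o(1)}}$. For $k=d-2$ it is $2^{d^{2-o(1)}}$, although the table has fewer than $d^22^d$ entries.

Theorems 1 and 2 supply the missing representations for DGs and chain graphs. The following table summarizes the complexity of (OL). Here "polynomial" refers to the size of the input table, and the lower bounds are subject to the conditions on $k$ in Theorem 4.

| Class | Complexity of (OL) | Reference |
|---|---|---|
| DAG | polynomial | Wienöbst and Liśkiewicz (2020) |
| ADMG | polynomial | essentially known; Proposition 1 |
| CG | polynomial | Theorem 2 |
| DG | $2^{O(kd+d\log d)}$, and $2^{\Omega(kd/\log^2d)}$ under ETH | Theorems 3 and 4 |
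| DMG | $2^{\Omega(kd/\log^2d)}$ under ETH | Theorem 4 |

Section 2 fixes terminology, Section 3 contains the positive results, and Section 4 contains the lower bound. Proofs are in Appendix A.

## 2 Graphs and weak equivalence

### 2.1 Preliminaries

A DMG has directed and bidirected edges and no loops, and it may contain directed cycles. A DG is a DMG without bidirected edges. Separation in these graphs means $m$-separation, which is $d$-separation in a DG. A chain graph is a simple graph with directed and undirected edges and no partially directed cycle. We use its LWF interpretation. Logarithms are to base two.

A path is *descending* if each of its edges is undirected or points forward. We write $\mathrm{an}(S)$ for the set of nodes with a descending path to $S$, including $S$ itself. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. For such a set, the *moral graph* $M_G(A)$ is the following undirected graph on $A$.

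- In a DMG, it is the union of the complete graphs on $D\cup\mathrm{pa}(D)$, where $D$ ranges over the connected components of $A$ under bidirected edges. In a DG, these sets are the *families* $\{v\}\cup\mathrm{pa}(v)$, $v\in A$.
- In a chain graph, two nodes of $A$ are joined if they are adjacent in $G$, or if both are parents of one chain component contained in $A$.

We use the standard moral graph criterion. For disjoint sets $L,C,R$, every $i\in L$ is separated from every $j\in R$ given $C$ if and only if $C$ separates $L$ from $R$ in $M_G(\mathrm{an}(L\cup C\cup R))$. See Spirtes (1995) for DGs, Richardson (2003) and Forré and Mooij (2017) for mixed graphs, and Studený and Bouckaert (1998) for chain graphs.

Moral graphs grow with $A$. In DGs and chain graphs, the definition also gives

$$M_G(A\cup B)=M_G(A)\cup M_G(B)\qquad\text{for ancestral } A,B. \tag{1}$$

### 2.2 Weak Markov equivalence

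Fix $0\le k\le d-2$. Two graphs are *$k$-weakly equivalent* if they have the same table $T_k$. The case $k=d-2$ is Markov equivalence.

**Definition 1 (Split).** A *split* of $G$ is a triple $(L,C,R)$ of disjoint, possibly empty sets with $|C|\le k$ such that every $i\in L$ is separated from every $j\in R$ given $C$. Its *support* is $L\cup C\cup R$. An *extension* is a split $(L',C,R')$ with $L'\supseteq L$ and $R'\supseteq R$. An edge *crosses* the triple if it joins $L$ to $R$.

The table and the set of splits determine each other. The next lemma is immediate from the moral graph criterion.

**Lemma 1.** Let $G$ be a DMG or a chain graph, and let $A$ be ancestral.

1. A partition $(L,C,R)$ of $A$ with $|C|\le k$ is a split if and only if no edge of $M_G(A)$ crosses it.
2. A split with support $S$ has an extension with support $\mathrm{an}(S)$.
3. If a split has support $A$ and $B\subseteq A$ is ancestral, then its restriction $(L\cap B,C\cap B,R\cap B)$ is a split.

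## 3 Representatives of weak equivalence classes

Ancestor relations vary within an equivalence class, so we replace them by a relation that depends only on the table. It is modeled on the familiar rule that a node which destroys an independence is not an ancestor of the variables involved (see Claassen and Heskes, 2011).

**Definition 2 (Closure).** Write $u\preceq v$ if every split whose support contains $v$ has an extension whose support contains $u$. Let $\mathrm{cl}(S)=\{u: u\preceq v\text{ for some }v\in S\}$, and call $S$ *closed* if $\mathrm{cl}(S)=S$. Let $Q_v$ be the undirected graph on $\mathrm{cl}(v)$ in which two nodes are adjacent unless some split with support $\mathrm{cl}(v)$ has one of them in $L$ and the other in $R$.

**Lemma 2.** The relation $\preceq$ is reflexive and transitive, and closed sets are ancestral. A split with support $S$ has an extension with support $\mathrm{cl}(S)$. Moreover, $M_G(\mathrm{cl}(v))\subseteq Q_v$, and no edge of $Q_v$ crosses a split whose support is closed and contains $v$.

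**Theorem 1 (DGs and CGs).** Let $G$ be a DG or a chain graph.

1. For $|C|\le k$, nodes $i,j\notin C$ are separated given $C$ if and only if $C$ separates them in $\bigcup_{v\in\{i,j\}\cup C}Q_v$. Hence two such graphs are $k$-weakly equivalent if and only if they have the same graphs $Q_1,\dots,Q_d$.
2. The graphs $Q_1,\dots,Q_d$ can be computed from $T_k(G)$ in time polynomial in its size. They can be computed from $G$ in time $d^{O(1)}$, with an exponent independent of $k$.

### 3.1 Chain graphs

As in Kook and Mogensen (2026a), we encode a chain graph by binary variables, with $x_{ij}=1$ if $i\to j$ or $i-j$.

**Theorem 2 (Largest chain graph).** Let $G$ be a chain graph, and define $G^*$ by

$$x^*_{ij}=1\iff i\text{ is a neighbor of }j\text{ in }Q_j .$$

Then $G^*$ is a chain graph that is $k$-weakly equivalent to $G$, and every chain graph in this class satisfies $x_{ij}\le x^*_{ij}$ for all $i,j$. In particular, (OL) for chain graphs can be solved in time polynomial in the size of the table.

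**Example 2.** Let $G$ have edges $1\to2\to4$ and $1\to3\to4$, and let $k=1$. Up to symmetry, the only split with both sides nonempty is $(\{2\},\{1\},\{3\})$. Thus $Q_1=Q_2=Q_3$ is the path $2-1-3$, and $Q_4$ is complete. The graph $G^*$ consists of $2-1-3$ and arrows from $1,2,3$ to $4$. Unlike in the case of Markov equivalence, it has a larger skeleton than $G$.

### 3.2 Directed graphs

In a DG, a node cannot in general take all its neighbors in $Q_v$ as parents, because its family must be a clique. It is enough to try the maximal cliques.

**Theorem 3 (DGs).** For DGs, (OL) can be solved in time $2^{O(kd+d\log d)}$.

### 3.3 ADMGs

The following statement combines the closure construction of Spirtes (2001) and Kocaoglu (2023) with results of Zhang (2008). We include it to complete the comparison and claim no novelty.

**Proposition 1.** For ADMGs, (OL) can be solved in time polynomial in the size of the table.

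## 4 A lower bound for cyclic graphs

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001). There is $\delta>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$.

### 4.1 Clique covers

The hard tables will be tables of undirected graphs. A *clique cover* of an undirected graph is a collection of cliques that together contain every edge.

**Lemma 3.** Let $U$ be an undirected graph on $[d]$.

1. If $G$ is a strongly connected DG with $M_G([d])=U$, then $T_k(G)=T_k(U)$ for every $k$.
2. If $U$ has maximum degree at most $k$ and $T_k(G)=T_k(U)$ for some DMG $G$, then $U$ has a clique cover of size at most $d$.

### 4.2 Block formulas

A reduction that spends one node on each clause gives at best a bound of $2^{\Omega(d)}$, which is no more than polynomial in the size of the full table. We therefore group the clauses so that $O(m)$ nodes can check $m^2$ of them.

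**Definition 3 (Block formula).** Let $m=2^\mu$ and $I=\{0,1\}^\mu$, with addition modulo two. A *block* $\beta$ is an array of Boolean variables $\xi_\beta(r,s)$, $r,s\in I$. A *rule* $\varphi$ consists of two or three distinct blocks, a set $P_\varphi\subseteq I^2$, and, for each of its blocks $\beta$, shifts $r_{\varphi\beta},s_{\varphi\beta}\in I$ and a bit $e_{\varphi\beta}$. It is satisfied if

$$\forall (r,s)\in P_\varphi\ \ \exists\beta\in\varphi:\quad \xi_\beta(r+r_{\varphi\beta},\,s+s_{\varphi\beta})=e_{\varphi\beta}. \tag{2}$$

A *block formula of width $m$* is a collection of blocks and rules in which each block occurs in at most 16 rules.

**Lemma 4.** Let $N\ge2$ and $m$ be powers of two with $m^2\le N$. A 3-CNF formula with $N$ clauses can be converted in polynomial time into an equisatisfiable block formula of width $m$ with $O(N\log N/m^2)$ blocks.

### 4.3 The encoding

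From a block formula we build an undirected graph $F$.

**Core nodes.** These come in *groups* of $m$ nodes, indexed by $r\in I$ or $s\in I$.

- Each block $\beta$ has groups $\{u_{\beta r}\}_r$ and $\{z_{\beta s}\}_s$.
- Each block $\beta$ and bit $e$ have groups $\{a_{\beta se}\}_s$ and $\{b_{\beta se}\}_s$.
- Each rule $\varphi$ has groups $\{v_{\varphi r}\}_r$ and $\{y_{\varphi s}\}_s$.

**Lists.** For each index $\lambda=(\beta,s,e)$, define the *list*

$$S_\lambda=\{a_\lambda,b_\lambda,z_{\beta s}\}\cup\{u_{\beta r}:r\in I\}\cup\bigcup_{\varphi\ni\beta,\ e_{\varphi\beta}=e}\Big(\{y_{\varphi,\,s+s_{\varphi\beta}}\}\cup\{v_{\varphi r}:r\in I\}\Big).$$

**Core edges.** The pairs $\{v_{\varphi r},u_{\beta,\,r+r_{\varphi\beta}}\}$ with $\beta\in\varphi$ and $r\in I$ are *forbidden*. Two core nodes are adjacent if they share a group or a list and do not form a forbidden pair. The following edges are *required*:

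$$a_\lambda b_\lambda\ \text{ for all }\lambda,\qquad u_{\beta r}z_{\beta s}\ \text{ for all }\beta,r,s,\qquad v_{\varphi r}y_{\varphi s}\ \text{ for }(r,s)\in P_\varphi .$$

All other core edges are *optional*. In particular, each group is a clique of optional edges.

**Masks.** For each core node $p$, and each group to which $p$ has an optional edge, add a new node, called a *mask*. It is adjacent to $p$ and to all nodes of that group joined to $p$ by an optional edge. The neighbors of a mask thus form a clique with no required edge.

We call the masks and the nodes $a_\lambda$ the *owners*, and we let $q$ be their number.

**Lemma 5.** For a block formula of width $m$ with $B$ blocks, $F$ has $O(mB)$ nodes and maximum degree $O(m)$. It has a clique cover of size at most $q$ if and only if the formula is satisfiable. In that case, the cover can be taken to consist of the closed neighborhood of each mask and, for each $\lambda$, one clique containing $a_\lambda$ and $b_\lambda$.

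Attaching a long cycle to $F$ uses up the cliques of all nodes other than the owners, and it provides strong connectivity.

**Proposition 2.** There is an integer constant $c_0\ge2$ with the following property. Let $\Phi$ be a 3-CNF formula with $N$ clauses, let $N$ and $m$ be as in Lemma 4, and let $d\ge c_0N\log N/m$. In time polynomial in $d$, one can construct an undirected graph $U$ on $[d]$ such that, for every $k\ge c_0m$, the following are equivalent:

1. $\Phi$ is satisfiable;
2. $T_k(U)$ is the table of a DG;
3. $T_k(U)$ is the table of a DMG.

**Theorem 4 (DGs and DMGs).** Let $\mathbb G$ be the class of DGs or the class of DMGs.

1. For every fixed $k\ge c_0$, it is NP-complete to decide whether a given table equals $T_k(G)$ for some $G\in\mathbb G$. Moreover, (OL) has no polynomial-time algorithm unless P = NP.
2. Assume ETH. There is $c>0$ such that the following holds. Let $k=k(d)$ be computable in time polynomial in $d$, with $c_0\le k(d)\le d-2$ and $k(d)\le k(d+1)\le k(d)+1$ for all large $d$. Then no deterministic algorithm solves (OL) in time $O(2^{c\,g(d)})$, where

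$$g(d)=\min\Big\{k,\frac d{\log d}\Big\}\cdot\frac d{\log d}\ \ge\ \frac{kd}{\log^2d}.$$

## 5 Discussion

For DGs, identifying a weak equivalence class and exhibiting one of its members have very different costs. The first is polynomial in the number of tests. Under ETH, and for $k$ as in Theorem 4, the second is exponential in $kd$, up to logarithmic factors in the exponent.

### 5.1 Theoretical aspects

We have not optimized $c_0$, and the lower bound does not cover the values $k=1,2$ used in the experiments of Kook and Mogensen (2026a). It also says nothing about $\sigma$-separation. For DMGs, enumerating all $2^{O(d^2)}$ graphs nearly matches the bound when $k$ is proportional to $d$, but we have no matching algorithm for smaller $k$. Theorem 1 relies on (1), which fails in the presence of bidirected edges.

Taking $\sqrt N/2<m\le\sqrt N$ in Lemmas 4 and 5 gives a graph with $O(\sqrt N\log N)$ nodes. Under ETH, a minimum edge clique cover of an $n$-node graph therefore cannot be found in time $2^{o(n^2/\log^2n)}$. This complements the bound of Cygan et al. (2016), which is stated in terms of the number of cliques.

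### 5.2 Practical aspects

Theorems 1 and 2 can be applied to any DG or chain graph returned by GLIP, whether or not the tests were correct, to obtain a representation of its weak class. Theorem 4 is a worst-case statement. It leaves room for better encodings and heuristics, but under its assumptions no fast warmstart for cyclic graphs can be correct on all error-free tables.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Reflexivity is clear, and transitivity follows by extending twice. Lemma 1(2) gives $\mathrm{an}(S)\subseteq\mathrm{cl}(S)$, so closed sets are ancestral.

Given a split with support $S$, extend it to contain the nodes of $\mathrm{cl}(S)$ one after another. Deleting all other nodes from its two sides leaves an extension with support $\mathrm{cl}(S)$.

Lemma 1(1) gives $M_G(\mathrm{cl}(v))\subseteq Q_v$. Finally, a split whose support is closed and contains $v$ restricts to a split with support $\mathrm{cl}(v)$ by Lemma 1(3). By definition, no edge of $Q_v$ crosses this restriction. ∎

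### A.2 Proof of Theorem 1

(1) Let $S=\{i,j\}\cup C$, $A=\mathrm{cl}(S)$ and $Q=\bigcup_{v\in S}Q_v$. If $(\{i\},C,\{j\})$ is a split, then by Lemma 2 it has an extension with support $A$, which no edge of $Q$ crosses. So $C$ separates $i$ and $j$ in $Q$.

Conversely, $M_G(A)\subseteq Q$ by equation (1) and Lemma 2. If $C$ separates $i$ and $j$ in $Q$, then Lemma 1(1) gives a split $(L,C,R)$ with $i\in L$ and $j\in R$. Thus the graphs $Q_v$ determine the table. By definition, the table also determines them.

(2) *From the table.* A split $(L,C,R)$ whose support omits $u$ has no extension containing $u$ exactly when $u$ is connected, given $C$, both to some $a\in L$ and to some $b\in R$. Hence, if $u\not\preceq v$, there is a witnessing split with $L\cup R\subseteq\{a,b,v\}$. We can enumerate all such candidates.

To find $Q_v$, take each $C\subseteq\mathrm{cl}(v)$ with $|C|\le k$, and join two nodes of $\mathrm{cl}(v)\setminus C$ if they are connected given $C$. Two nodes are nonadjacent in $Q_v$ exactly when they lie in different components of one of these graphs.

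*From the graph.* We claim that $u\not\preceq v$ if and only if there are nodes $a,b$ such that, with $A=\mathrm{an}(\{a,b,v\})$:

- (a) $u\notin A$, and each of $a,b$ has a descending path to $u$ whose other nodes lie outside $A$;
- (b) some split with support $A$ has $a\in L$ and $b\in R$.

If (a) and (b) hold, the two paths avoid $C$. So $u$ is connected to both $a$ and $b$ given $C$, and $u\not\preceq v$.

Conversely, take a split containing $v$ that has no extension containing $u$. By Lemma 1(2), we may assume that its support $A'$ is ancestral. Let $A''=\mathrm{an}(A'\cup\{u\})$. The split does not extend to $A''$, so $M_G(A'')$ contains a path from $L$ to $R$ that avoids $C$. Take a shortest one, with endpoints $a\in L$ and $b\in R$.

Its inner nodes lie outside $A'$, and no edge of $M_G(A')$ crosses the split. So neither its first nor its last edge belongs to $M_G(A')$. By the definition of the moral graph, both $a$ and $b$ then have a child in $A''\setminus A'$. Such a child has a descending path to $u$, and this path avoids the ancestral set $A'$. Since $A\subseteq A'$, this gives (a), and restricting the split to $A$ gives (b).

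Condition (a) is a reachability question. By Lemma 1(1), condition (b) asks for a vertex cut of size at most $k$ between $a$ and $b$ in $M_G(A)$, which is a maximum-flow problem. Once $\preceq$ is known, the edges of $Q_v$ are found by vertex cut computations in $M_G(\mathrm{cl}(v))$. ∎

### A.3 Proof of Theorem 2

*$G^*$ is a chain graph containing every member.* If $x^*_{ij}=1$, then $i\preceq j$. All nodes of a partially directed cycle would therefore have the same closure and the same graph $Q_v$. All edges of the cycle would then be undirected, a contradiction.

If $x_{ij}=1$ in $G$, then $ij$ is an edge of $M_G(\mathrm{cl}(j))\subseteq Q_j$, so $x^*_{ij}=1$. Since $G^*$ depends only on the table, this applies to every member of the class.

*Every split of $G^*$ is a split of $G$.* Let $B$ be ancestral in $G^*$. Then $B$ is ancestral in $G$, and by Lemma 1 it suffices to show that $M_G(B)\subseteq M_{G^*}(B)$.

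Nodes adjacent in $G$ are adjacent in $G^*$. Let $a,b$ be distinct parents in $G$ of a chain component $\sigma\subseteq B$, and let $\tau\supseteq\sigma$ be the corresponding chain component of $G^*$. Each of $a,b$ either lies in $\tau$ or is a parent of $\tau$ in $G^*$. If both are parents, they are adjacent in $M_{G^*}(B)$. Otherwise, say $a\in\tau$. Then $\sigma\subseteq\mathrm{cl}(a)$, so $ab$ is an edge of $M_G(\mathrm{cl}(a))\subseteq Q_a$, and $x^*_{ba}=1$.

*Every split of $G$ is a split of $G^*$.* By Lemma 2, it suffices to consider a split with closed support $A$. This set is ancestral in $G^*$, and by Lemma 2 no edge of $G^*$ crosses the split. It remains to rule out a chain component $\tau\subseteq A$ of $G^*$ with parents $a\in L$ and $b\in R$.

Suppose there is one. The nodes of $\tau$ have a common closure $B$ and a common graph $Q$. Let

$$K=\{w:\mathrm{cl}(w)=B\}\supseteq\tau,\qquad D=B\setminus K.$$

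The set $D$ is closed. It contains $a$ and $b$, because edges of $G^*$ within $K$ are undirected. By restriction, $G$ has a split with support $B$ that has $a\in L$ and $b\in R$. Choose such a split with $|C|$ minimal. We show that $C\cap K=\emptyset$.

If not, restrict the split to $B'=D\cup\mathrm{an}_G(C\cap K)$, which is ancestral in $G$. Among the chain components of $G$ that meet $C\cap K$, choose one, $\sigma$, with no descending path to any of the others. Then $\sigma$ is disjoint from the ancestral set $D$, and it has no child in $B'$. In $M_G(B')$, the neighbors of $\sigma$ are therefore just its parents.

These parents form a clique, so they miss one side of the split. Move all of $\sigma$ to the other side. By Lemma 1(1), the result is a split with a smaller conditioning set, and it still has $a\in L$ and $b\in R$. Its support meets $K$, so it extends to $B$ by Lemma 2. This contradicts minimality.

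Hence $C\cap\tau=\emptyset$. The path $a\to t_1-\dots-t_n\leftarrow b$ through $\tau$ in $G^*$ then avoids $C$ and consists of edges of $Q$. One of these edges crosses the split, which contradicts Lemma 2.

The running time follows from Theorem 1(2). ∎

### A.4 Proof of Theorem 3

Let $G$ be the unknown DG. The family of $v$ is a clique of $Q_v$, so it lies in a maximal clique $K_v$ of $Q_v$. Let $G'$ be the DG with $\mathrm{pa}(v)=K_v\setminus\{v\}$.

Since $G'$ contains $G$, every split of $G'$ is a split of $G$. Conversely, every closed set $A$ is ancestral in $G'$, and $M_{G'}(A)\subseteq\bigcup_{v\in A}Q_v$. By Lemmas 1 and 2, every split of $G$ is a split of $G'$. So it suffices to try every choice of one maximal clique $K_v\ni v$ for each node.

In $Q_v$, any two nonadjacent nodes can be separated by at most $k$ nodes, and this property passes to induced subgraphs. We show by induction that an $n$-node graph with this property has at most $2^{k+1}\max\{1,n-k\}$ maximal cliques.

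This is clear if the graph is complete or if $n\le k+1$. Otherwise there is a partition $(L,C,R)$ with $L,R$ nonempty, no crossing edge, and $|C|\le k$. By moving nodes into $C$, we may assume that $|C|=k$. Each maximal clique is a maximal clique of the subgraph on $L\cup C$ or on $R\cup C$. Their number is therefore at most $2^{k+1}(|L|+|R|)=2^{k+1}(n-k)$.

Maximal cliques can be listed in polynomial time per clique (Tsukiyama et al., 1977). There are at most $(2^{k+1}d)^d$ candidate graphs, and each can be checked by Theorem 1. ∎

### A.5 Proof of Proposition 1

We may assume that $G$ is a maximal ancestral graph (MAG) without undirected edges (Richardson and Spirtes, 2002). For each nonadjacent pair $i,j$ with no separating set of size at most $k$, add $i\to j$ if $i\in\mathrm{an}(j)$, and add $i\leftrightarrow j$ if neither node is an ancestor of the other. The resulting graph $G^+$ is ancestral and has the same ancestor relation as $G$.

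Let $(L,C,R)$ be a partition of an ancestral set $A$ with $|C|\le k$. Call a walk in $A$ *open* if every inner occurrence of a node of $C$ is a collider. The partition is a split exactly when no open walk joins $L$ to $R$. Indeed, connecting paths lie in $A$ and are open, while an open walk contains a subwalk from $L$ to $R$ whose inner nodes are all colliders in $C$.

For an added edge between $i,j\in A$, the graph $G$ has a path connecting $i$ and $j$ given $(C\cap\mathrm{an}(\{i,j\}))\setminus\{i,j\}$. This path lies in $\mathrm{an}(\{i,j\})$. It is therefore open, and by acyclicity it has an arrowhead at each endpoint at which the added edge has one. Substituting such paths turns open walks of $G^+$ into open walks of $G$. Hence $T_k(G^+)=T_k(G)$.

So $G^+$ is a MAG, and the table gives its skeleton and a separating set for each nonadjacent pair. From these data, the FCI rules R0–R4 find all invariant arrowheads in polynomial time. A Markov equivalent MAG is then obtained by making each partially directed edge directed and orienting the remaining edges acyclically without unshielded colliders (Zhang, 2008). ∎

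### A.6 Proof of Lemma 3

(1) The only nonempty ancestral set is $[d]$, so the claim follows from the moral graph criterion.

(2) Let $M=M_G([d])$. By Lemma 1(1), a partition of $[d]$ with $|C|\le k$ is crossed by an edge of $M$ if and only if it is crossed by an edge of $U$. Take $L=\{v\}$, and let $C$ be the set of neighbors of $v$ in $U$. This shows that $M\subseteq U$. Then $M$ also has maximum degree at most $k$, and the same argument gives $U\subseteq M$. By definition, $M$ is a union of at most $d$ cliques. ∎

### A.7 Proof of Lemma 4

By repeating literals, assume that every clause has exactly three. Let $h=\log(4N)$. Give each literal occurrence an *address* in $\{0,1\}^h$: the first two coordinates give its position in the clause, and the others give the clause. Let $\pi$ be a permutation that cycles through the occurrences of each variable and fixes the unused addresses.

Every permutation of $\{0,1\}^h$ can be written, in time polynomial in $2^h$, as $\pi_{2h-1}\circ\dots\circ\pi_1$, where each permutation $\pi_t$ has a unit vector $\varepsilon_t$ with $\pi_t(w)\in\{w,w+\varepsilon_t\}$ for all $w$ (Beneš, 1965; Waksman, 1968). Apply this to $\pi$, and let $\pi_{2h}$ be the identity.

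Introduce variables $\xi_t(w)$ for all addresses $w$ and all $t$ modulo $2h$. Require

$$\xi_t(\pi_t(w))=\xi_{t-1}(w)\qquad(t=1,\dots,2h),$$

and require each clause to hold when its variables are read from $\xi_0$ at its three addresses. A given $\xi_0$ extends to a solution of the equalities exactly when $\xi_0\circ\pi=\xi_0$, that is, when all occurrences of each variable agree. So the system is equisatisfiable with the formula.

Read the last $2\mu\le h-2$ coordinates of an address as $(r,s)$. A block is specified by $t$ and the remaining coordinates. There are $8hN/m^2$ blocks.

The equalities leaving a block fall into at most two sets, according to whether $\pi_t$ adds $0$ or $\varepsilon_t$. Each set has a single target block and a single shift. It is expressed by two rules, with bits $(0,1)$ and $(1,0)$. Thus a block is the source of at most four rules and the target of at most four.

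The three addresses of a clause lie in distinct blocks and have the same $(r,s)$. Each such triple of blocks needs at most eight rules, one for each sign pattern. Every block therefore occurs in at most 16 rules. ∎

### A.8 Proof of Lemma 5

*Size.* A list involves only groups of one block and of the rules containing that block. Each block lies in at most 16 rules, and each rule has at most three blocks. So each group has edges to $O(1)$ groups. A core node thus has $O(m)$ core neighbors and creates $O(1)$ masks. It is adjacent only to masks created by itself or by its core neighbors. A mask has degree at most $m+1$. Both bounds follow.

*From an assignment to a cover.* The closed neighborhoods of the masks cover all edges except the required ones. Given a satisfying assignment and $\lambda=(\beta,s,e)$, obtain $K_\lambda$ from $S_\lambda$ by deleting

- each $u_{\beta r}$ with $\xi_\beta(r,s)=e$, and
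- each $v_{\varphi r}$ with $\xi_\beta(r+r_{\varphi\beta},s)\ne e$.

This removes one node from every forbidden pair in $S_\lambda$, so $K_\lambda$ is a clique. It covers $a_\lambda b_\lambda$. The edge $u_{\beta r}z_{\beta s}$ is covered by the clique with index $(\beta,s,1-\xi_\beta(r,s))$. For $(r,s)\in P_\varphi$, choose $\beta$ as in (2). Then $v_{\varphi r}y_{\varphi s}$ is covered by the clique with index $(\beta,s+s_{\varphi\beta},e_{\varphi\beta})$.

*From a cover to an assignment.* Take a cover of size at most $q$. Select one of its cliques containing each mask, and one clique $K_\lambda$ containing each edge $a_\lambda b_\lambda$.

Masks are pairwise nonadjacent, and a clique containing a mask has no required edge. Every common neighbor of $a_\lambda$ and $b_\lambda$ lies in $S_\lambda$, so $K_\lambda\subseteq S_\lambda$. In particular, $K_\lambda$ contains no $a_{\lambda'}$ with $\lambda'\neq\lambda$. The $q$ selected cliques are therefore distinct and make up the whole cover. It follows that every required edge lies in some $K_\lambda$.

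The node $z_{\beta s}$ lies only in the lists with indices $(\beta,s,0)$ and $(\beta,s,1)$. Since $u_{\beta r}z_{\beta s}$ is required, we can choose a bit $\xi_\beta(r,s)$ such that

$$u_{\beta r}\in K_{(\beta,\,s,\,1-\xi_\beta(r,s))}. \tag{3}$$

Now let $(r,s)\in P_\varphi$. The edge $v_{\varphi r}y_{\varphi s}$ lies in some $K_\lambda$. As $y_{\varphi s}\in S_\lambda$, we have $\lambda=(\beta,s+s_{\varphi\beta},e_{\varphi\beta})$ for some $\beta\in\varphi$. The node $u_{\beta,\,r+r_{\varphi\beta}}$ forms a forbidden pair with $v_{\varphi r}$, so it is not in $K_\lambda$. By (3), $\xi_\beta(r+r_{\varphi\beta},s+s_{\varphi\beta})=e_{\varphi\beta}$. Thus every rule is satisfied. ∎

### A.9 Proof of Proposition 2

Construct $F$ by Lemmas 4 and 5. It has $n=O(N\log N/m)$ nodes. Choose $c_0$ large enough that $d\ge5n$ and that the maximum degree of $F$ is at most $c_0m-2$.

Obtain $U$ from $F$ by adding a cycle $\Gamma$ with $d-q$ nodes, as follows. The cycle has one *site* for each node of $F$.

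- The site of a node that is not an owner is that node itself.
- The site of an owner $o$ consists of two consecutive new nodes $p_o,p'_o$, both of which are also joined to $o$.

Between consecutive sites, place at least two further new nodes. This is possible because $d-q\ge 3n+q$. The graph $U$ has $d$ nodes and maximum degree at most $c_0m$, and $F$ is an induced subgraph of $U$.

(1) ⇒ (2). Take the cover described in Lemma 5. It assigns to each owner $o$ a clique $K_o\ni o$. Define a DG $G$ by orienting $\Gamma$ as a directed cycle, labeled so that $p_o\to p'_o$, adding the edges $o\to p'_o$, and giving each owner $o$ the parents $K_o\setminus\{o\}$.

The families of $G$ are the cliques $K_o$, the triangles $\{o,p_o,p'_o\}$ and the remaining edges of $\Gamma$. Hence $M_G([d])=U$.

Every owner has a child on $\Gamma$. Each $a_\lambda$ has the parent $b_\lambda$, which lies on $\Gamma$. Each mask has a core node as a parent, and this parent is either on $\Gamma$ or is some $a_\lambda$. So $G$ is strongly connected, and Lemma 3(1) applies.

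(2) ⇒ (3). Every DG is a DMG.

(3) ⇒ (1). By Lemma 3(2), $U$ has a clique cover of size at most $d$. A clique containing an edge of $\Gamma$ is either that edge or a triangle $\{o,p_o,p'_o\}$. It contains no second edge of $\Gamma$ and no edge of $F$. The cycle therefore uses at least $d-q$ cliques. The at most $q$ remaining cliques, restricted to $F$, cover $F$. By Lemmas 5 and 4, $\Phi$ is satisfiable. ∎

### A.10 Proof of Theorem 4

By repeating clauses, we may assume that their number $N$ is a power of two.

An algorithm for (OL) with a known time bound decides satisfiability as follows. Construct $U$ by Proposition 2, write down $T_k(U)$, and run the algorithm until the bound is reached. Accept if it returns a graph in $\mathbb G$ whose table is $T_k(U)$. This is correct by Proposition 2. Apart from running the algorithm, the work is polynomial in the size of the table.

(1) For fixed $k\ge c_0$, take $m=1$ and $d=c_0N\log N$. The table has polynomial size, which gives both hardness statements. The decision problem is in NP because a graph is a certificate.

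(2) Let $\kappa=\min\{k,d/\log d\}$ and $c_1=16c_0^2$. The function $g$ tends to infinity, and $g(d+1)\le2g(d)$ for large $d$. For large $N$, we can therefore find $d$ with

$$c_1N\le g(d)\le2c_1N .$$

Let $m$ be the largest power of two not exceeding $\min\{\kappa/c_0,\sqrt N\}$. Then $m^2\le N$ and $k\ge c_0m$. It remains to check that $d\ge c_0N\log N/m$. Note that $\log N\le2\log d$. One of the following two cases applies.

- If $m>\kappa/(2c_0)$, then $c_0N\log N/m\le4c_0^2N\log d/\kappa\le d$, because $N\le\kappa d/(c_1\log d)$.
- If $m>\sqrt N/2$, then $c_0N\log N/m\le4c_0\sqrt N\log d\le d$, because $N\le d^2/(c_1\log^2d)$.

So Proposition 2 applies. The logarithm of the size of the table is $O(\min\{k\log d,\,d\})=o(g(d))=o(N)$. An algorithm for (OL) with running time $O(2^{c\,g(d)})$ would thus decide satisfiability in time $2^{2cc_1N+o(N)}$. For $c<\delta/(8c_1)$, this contradicts ETH, even after accounting for the initial padding of the formula. ∎
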